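# The Price of Limited Memory in Stochastic Optimal Control with a Baseline Performance Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow and Ghavamzadeh proposed to maximize a policy's discounted return in a simulated Markov decision process (MDP), subject to its real return being at least that of a baseline. We determine how much of this objective is lost by policies with limited memory, in the worst case over finite MDPs. Let rewards lie in $[-1,1]$, let $e$ bound the $\ell_1$ error of the simulator, and put $H=1/(1-\gamma)$ and $G=2\gamma^2e^2H^3$. For any single real model, some stationary policy meets the constraint exactly and loses at most $G$. With $m$ memory states, $\gamma\ge1/2$ and $e\to0$, the worst-case loss is $\Theta(G\min\{1,H/m\})$. It is $(1-o(1))G$ if in addition $m/H\to0$. If the constraint must hold in two candidate real models and $e\le1-\gamma$, the worst-case loss is of first order in $e$, and we compute it exactly for every finite $m$.

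## 1 Introduction

This paper asks how much memory a policy needs in order to do well in a simulator while remaining safe in the real environment. Chow and Ghavamzadeh [3] posed the underlying control problem with recommendation, marketing and medical treatment in mind, where a new policy must not do worse than the one in use. They reduce it to a search over stationary policies, and give a performance bound that is linear in the simulator error and proportional to a Lagrange multiplier. Their stationary policies, however, read a flag that says which of the two models is running. Such a policy is a pair of unrelated policies, so the reduction does not settle the problem as posed, in which one policy is evaluated in both models.

We show that the reduction fails for the original problem, and we find the size of the failure. In the notation of the abstract, our results are as follows.

1. For a single real model, stationary policies lose at most $G$ with no violation of the constraint. The bound involves no multiplier and no Slater condition (Theorem 2).
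2. For $\gamma\ge1/2$ and $e\to0$, policies with $m$ memory states lose $\Theta(G\min\{1,H/m\})$ in the worst case. In this limit, $o(H)$ memory states do not improve on stationary policies even in the leading constant (Theorem 12).
3. With two candidate real models and $e\le1-\gamma$, the worst-case loss is exactly $2\gamma eH/(1-\gamma+\gamma e/2)$ for every finite $m$ (Theorem 13). Relaxing the constraint by $2G$ brings the loss down to at most $2G$, however many candidates there are (Theorem 3).

These statements come with some restrictions. The MDPs are finite but of unrestricted size, and the error bound is uniform over states and actions. The upper bounds say that good policies exist, and are not procedures for finding them when the real model is unknown. The lower bounds in items 2 and 3 use extremely large state spaces, and item 2 lets $e\to0$ after $m$ and $\gamma$ are fixed. We also give instances with $O(m)$ states that force a loss of order $G/m^2$ whenever $\gamma\ge1/2$ and $e\le1-\gamma$.

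Our question belongs to the literature on control under model uncertainty. Stationary policies suffice when objective and constraint share one kernel [1]. Memory can help when uncertainty is coupled across states [14], and exact optimality can then require infinite memory [13]. Raskin and Sankur [11] give finite-memory approximations for two environments. Petrik et al. [10] continue [3] with bounds of first order in the error. Solving the averaged model is a known heuristic [12], and second-order expansions of the return appear in [4]. We use both ideas. Memory lower bounds are known for accumulating evidence about a hidden bit [2, 6] and for general partially observable MDPs [7]. In our main construction the policy sees only one informative transition before it decides, and the difficulty lies in retaining one number. To our knowledge, neither the sharp second-order loss nor its dependence on memory was known.

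Sections 2 and 3 fix the notation and the problem. Sections 4 and 5 prove the upper bounds. Section 6 reduces the lower bounds to a problem with a single decision, and Section 7 constructs hard instances of it. Section 8 assembles the main theorems, and Section 9 concludes.

## 2 Preliminaries

An MDP has finite state and action spaces, a reward $r(x,a)\in[-1,1]$, an initial distribution, a discount $\gamma\in(0,1)$ and a transition kernel $Q$. For rewards bounded by $R_{\max}$, multiply all losses by $R_{\max}$. Write

$$J_Q(\pi)=\mathbb E_Q^\pi\sum_{t\ge0}\gamma^tr(x_t,a_t),\qquad \|Q-Q'\|=\max_{x,a}\|Q(\cdot|x,a)-Q'(\cdot|x,a)\|_1 .$$

Let $\Pi$ be the set of randomized history-dependent policies and $\Pi_S$ the set of randomized stationary policies. Both are compact in the product topology, and $J_Q$ is continuous on them.

A policy in $\Pi_m$ keeps a memory state $z_t\in[m]=\{1,\dots,m\}$. It draws $z_0$ given $x_0$, draws $a_t$ given $(x_t,z_t)$, and draws $z_{t+1}$ given $(x_t,z_t,a_t,x_{t+1})$. These distributions may depend on $t$, so a clock is free and $\Pi_1$ is the class of Markov policies. Averaging out the memory gives a member of $\Pi$ that does not depend on the kernel. Thus $\Pi_S\subset\Pi_1\subset\Pi_2\subset\dots\subset\Pi$.

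For $0<e\le2$ define

$$H=\frac1{1-\gamma},\qquad \beta=\frac{\gamma eH}{1-\gamma+\gamma e/2}\le\gamma eH^2,\qquad G=2\gamma^2e^2H^3 .$$

Part (a) of the next lemma is the sharp simulation lemma of Lobel and Parr [8].

**Lemma 1.** *Let $\|Q_1-Q_0\|\le e$ and $Q_\theta=(1-\theta)Q_0+\theta Q_1$. Fix a policy $\pi$ and put $g(\theta)=J_{Q_\theta}(\pi)$.*

*(a) The laws under $Q_0$ and $Q_1$ of the trajectory up to time $t$, memory included, are within total variation $te/2$. Also $|g(1)-g(0)|\le\beta$.*

*(b) The derivative $g'(0)$ is linear in $Q_1-Q_0$, and $|g''|\le G$ on $[0,1]$.*

*Proof.* (a) Couple the two runs so that they separate with probability at most $e/2$ at each transition. They have separated by time $t$ with probability at most $1-(1-e/2)^t\le te/2$. Finally, $2\sum_t\gamma^t(1-(1-e/2)^t)=\beta$.

(b) The probability of $(x_0,a_0,\dots,x_t,a_t)$ is a product with $t$ factors that are affine in $\theta$, which gives the first claim. Its second derivative is a sum of $t(t-1)$ products, each with two factors replaced by entries of $Q_1-Q_0$. Summing the absolute value of one such product over trajectories, last coordinate first, gives at most $e^2$. The differentiated series therefore converges uniformly, and $|g''|\le e^2\sum_t\gamma^tt(t-1)=G$. ∎

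## 3 Problem Formulation

An instance consists of a simulated kernel $\widehat P$, a real kernel $P$ with $\|P-\widehat P\|\le e$, and a baseline $\mu_B\in\Pi_S$. Rewards and initial distribution are common to both models. Put $M_B=J_P(\mu_B)$. The problem of [3], restricted to a policy class $\Pi'$, has value

$$\mathrm{OPT}(\Pi')=\sup\{J_{\widehat P}(\pi):\ \pi\in\Pi',\ J_P(\pi)\ge M_B\}.$$

We study the worst-case loss

$$\Delta_m(\gamma,e)=\sup_{\text{instances}}\big[\mathrm{OPT}(\Pi)-\mathrm{OPT}(\Pi_m)\big].$$

A lower bound on $\Delta_m$ applies to every method that outputs a safe policy in $\Pi_m$, even one that is told $P$.

In the *ambiguous* version, $P$ is replaced by a nonempty set $\mathcal P$ of candidates, each within $e$ of $\widehat P$. All candidates satisfy $J_P(\mu_B)=M_B$, since $M_B$ is assumed known in [3]. The constraint must hold for every $P\in\mathcal P$, in both $\mathrm{OPT}(\Pi)$ and $\mathrm{OPT}(\Pi_m)$. We call the resulting worst-case loss $\Delta_m^{\mathrm{amb}}(\gamma,e)$.

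We use the Lagrangian in the normalized form

$$L_\theta(\pi)=(1-\theta)J_{\widehat P}(\pi)+\theta J_P(\pi),\qquad\theta\in[0,1].$$

## 4 The Averaged MDP

The Lagrangian is within second order of the return in one ordinary MDP, whose kernel is $Q_\theta=(1-\theta)\widehat P+\theta P$. Indeed, Lemma 1(b) and the error bound for linear interpolation give

$$|L_\theta(\pi)-J_{Q_\theta}(\pi)|\le\theta(1-\theta)G/2 .$$

Let $O(Q)$ be the set of stationary policies that use only Bellman-optimal actions of $Q$ at every state. It is nonempty and convex. The correspondence $O$ has a closed graph, because optimal action values are continuous in $Q$. Applying the last display to two policies yields

$$L_\theta(\pi)-L_\theta(\mu)\le\theta(1-\theta)G\qquad\text{for all }\pi\in\Pi,\ \mu\in O(Q_\theta).\tag{1}$$

The factor $1-\theta$ in (1) is what removes the multiplier from the next bound.

**Theorem 2 (Stationary policies).** *Let $\|P-\widehat P\|\le e$. For every $\pi\in\Pi$ there is $\mu\in\Pi_S$ with*

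$$J_P(\mu)\ge J_P(\pi)\qquad\text{and}\qquad J_{\widehat P}(\mu)\ge J_{\widehat P}(\pi)-G .$$

*Proof.* By compactness it suffices to obtain the second inequality together with $J_P(\mu)\ge c$, for each $c<J_P(\pi)$. If some $\mu\in O(\widehat P)$ has $J_P(\mu)\ge c$, take it.

Otherwise, let $\Theta_-$ be the set of $\theta$ for which some $\mu\in O(Q_\theta)$ has $J_P(\mu)\le c$. Define $\Theta_+$ likewise with $J_P(\mu)\ge c$. These closed sets cover $[0,1]$, with $0\in\Theta_-$ and $1\in\Theta_+$, so they share a point $\theta$.

Since $O(Q_\theta)$ is convex and $J_P$ is continuous, some $\mu\in O(Q_\theta)$ has $J_P(\mu)=c$. This $\mu$ is not optimal for $P$, so $\theta<1$. From (1) and $J_P(\pi)>J_P(\mu)$ we get

$$(1-\theta)\big(J_{\widehat P}(\pi)-J_{\widehat P}(\mu)\big)\le\theta(1-\theta)G .$$

Divide by $1-\theta$. ∎

If a second-order violation is allowed, one stationary policy serves for all models at once.

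**Theorem 3 (Simultaneous domination).** *For every $\widehat P$ and $\pi\in\Pi$ there is $\mu\in\Pi_S$ such that $J_Q(\mu)\ge J_Q(\pi)-2G$ for all $Q$ with $\|Q-\widehat P\|\le e$.*

*Proof.* By compactness of $\Pi_S$, it suffices to treat finitely many kernels $Q^1,\dots,Q^n$. For a probability vector $p$, let $\bar Q_p=\sum_ip_iQ^i$. By Lemma 1(b), the return of any policy $\pi'$ is within $G/2$ of an affine function of $Q$ on the ball around $\widehat P$. Hence

$$\Big|\sum_ip_iJ_{Q^i}(\pi')-J_{\bar Q_p}(\pi')\Big|\le G .$$

Map $(p,\mu)$ to the set of pairs $(p',\mu')$ such that $\mu'\in O(\bar Q_p)$ and $p'$ maximizes $\sum_ip_i'(J_{Q^i}(\pi)-J_{Q^i}(\mu))$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $(p,\mu)$. At that point,

$$\max_i\big(J_{Q^i}(\pi)-J_{Q^i}(\mu)\big)=\sum_ip_i\big(J_{Q^i}(\pi)-J_{Q^i}(\mu)\big)\le J_{\bar Q_p}(\pi)-J_{\bar Q_p}(\mu)+2G\le2G.\qquad∎$$

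## 5 A Finite-Memory Controller

We now reduce the loss by adding memory. As in point-based planning [9], memory states stand for vectors of returns. We select them by the difference between the real and simulated returns, which is small.

**Theorem 4 (Upper bound).** *For all $\gamma$, $e$ and $m$, we have $\Delta_m(\gamma,e)\le G\min\{1,3H/m\}$.*

*Proof.* By Theorem 2, it suffices to prove $\Delta_{2n}\le GH/n$ for all $n\ge1$.

*The controller.* Fix $\theta\in[0,1]$ and let $l_\theta(\hat v,v)=(1-\theta)\hat v+\theta v$. Let $\mathcal V_x$ be the compact set of pairs $(\hat v,v)$ of simulated and real returns attained from state $x$ by policies in $\Pi$. Every such pair has $|v-\hat v|\le\beta$.

Cover $[-\beta,\beta]$ by closed intervals $I_1,\dots,I_n$ of length $2\beta/n$. Among the pairs in $\mathcal V_x$ with $v-\hat v\in I_z$, if there are any, choose a maximizer $w(x,z)=(\hat v(x,z),v(x,z))$ of $l_\theta$. Choose also a policy $\pi_{x,z}$ that attains it.

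The controller starts with a $z_0$ for which $w(x_0,z_0)$ maximizes $l_\theta$ on $\mathcal V_{x_0}$. At $(x,z)$ it draws $a$ as $\pi_{x,z}$ does in its first step. After the transition to $x'$, the continuation of $\pi_{x,z}$ has some return pair $w'=(\hat v',v')\in\mathcal V_{x'}$. The controller moves to a memory state $z'$ with $v'-\hat v'\in I_{z'}$.

*Its Lagrangian value.* Let $(\hat\epsilon_t,\epsilon_t)=w(x_t,z_t)-w'_t$ be the change made at time $t\ge1$, and put $d_t=\epsilon_t-\hat\epsilon_t$. By construction, $|d_t|\le2\beta/n$ and $l_\theta(\hat\epsilon_t,\epsilon_t)\ge0$. The latter gives $\epsilon_t\ge(1-\theta)d_t$ and $\hat\epsilon_t\ge-\theta d_t$.

Under $P$, the number $v(x_t,z_t)$ is the conditional mean of $r(x_t,a_t)+\gamma v(x_{t+1},z_{t+1})-\gamma\epsilon_{t+1}$. Telescoping shows that the real return of the controller is

$$\mathbb E\,v(x_0,z_0)+\sum_{t\ge1}\gamma^t\,\mathbb E_P\,\epsilon_t .$$

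The same identity holds for the simulated return, with hats. By Lemma 1(a), the controller's Lagrangian value therefore falls short of $\sup_\Pi L_\theta$ by at most

$$\theta(1-\theta)\sum_{t\ge1}\gamma^t\big|\mathbb E_Pd_t-\mathbb E_{\widehat P}d_t\big|\le\theta(1-\theta)\frac{2\beta e}{n}\sum_{t\ge1}t\gamma^t\le(1-\theta)\frac{GH}{n}.$$

*Meeting the constraint.* The return pairs of time-independent controllers with $n$ memory states form a compact planar set. Let $C$ be its convex hull. For $\pi\in\Pi$, put

$$w=\big(J_{\widehat P}(\pi)-GH/n,\ J_P(\pi)\big).$$

We have shown that $\max_Cl_\theta\ge l_\theta(w)$ for every $\theta\in[0,1]$. By separation, some point of $C$ dominates $w$ coordinatewise, and we may take it on the boundary of $C$. It is then a convex combination of the return pairs of two controllers. An initial random choice between them uses $2n$ memory states. ∎

## 6 A Condition for Forcing a Loss

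We reduce the lower bounds to a problem with a single decision.

A *corridor* of length $n$ is a Markov chain $S_0,\dots,S_n$ on disjoint finite layers, with a *value* $u=u(S_0)\in(0,1]$ and a *price* $k=k(S_n)\in(0,1]$. An *$m$-rule* draws $z_0\in[m]$ given $S_0$, and draws $z_{t+1}\in[m]$ given $(S_t,z_t,S_{t+1})$. It then accepts with a probability that depends on $(S_n,z_n)$. Its *profit* is

$$\mathbb E\big[(1-k/u)\mathbf 1\{\text{accept}\}\big].$$

Let $p_m$ be the largest profit of an $m$-rule. With unlimited memory the largest profit is $p^*=\mathbb E(1-k/u)^+$. Clearly $0\le p_m\le p^*\le1$.

**Lemma 5 (Reduction).** *Fix a corridor of length $n$ and let $\omega=\mathbb E[1/u]$. Let $0<e\le\min\{1-\gamma,1/\omega\}$ and $\theta\in(0,1)$, and put*

$$\kappa=\frac{\gamma^{n+1}G}{(1+\gamma eH/2)(1+\gamma eH\omega)} .$$

*There are two-action models with $\|P-\widehat P\|\le e$, a stationary policy $\mu_0$ and a policy $\pi^*\in\Pi$ such that*

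$$L_\theta(\pi^*)-L_\theta(\mu_0)=\theta(1-\theta)\kappa p^*,\qquad L_\theta(\pi)-L_\theta(\mu_0)\le\theta(1-\theta)\kappa p_m\quad(\pi\in\Pi_m).\tag{2}$$

*Moreover, $\Delta_m(\gamma,e)\ge\kappa(p^*-p_m)$.*

*Proof.* Let $\nu$ be the law of $S_0$. The process starts at a state $o$. For each sign $s\in\{\pm1\}$ and each $S$ in layer $0$, set

$$P((s,S)\mid o)=\frac e2\,\nu(S)\Big(\frac1{u(S)}+(1-\theta)s\Big),\qquad \widehat P((s,S)\mid o)=\frac e2\,\nu(S)\Big(\frac1{u(S)}-\theta s\Big).$$

In both models the process stays at $o$ with the remaining probability $1-e\omega$. The two rows are at $\ell_1$ distance $e$. After leaving $o$, the process follows the corridor and keeps the sign $s$. No reward is paid at $o$ or in the corridor, and actions matter only in its last layer.

For $d\in\{\pm1\}$ and $|\varphi|\le2$, let $\mathrm{Bet}(d,\varphi)$ be a state with reward $-\gamma eH\varphi/2\in[-1,1]$. The process stays there with probability $1-e/2$. Otherwise it moves to an absorbing state with reward $d$ under $P$, and to one with reward $-d$ under $\widehat P$. These rows are also at distance $e$. The return from this state is $\frac\beta2(d-\varphi)$ under $P$ and $\frac\beta2(-d-\varphi)$ under $\widehat P$.

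In the last layer the two actions are as follows.

- Accepting leads to $\mathrm{Bet}\big(s,\ (2\theta-1)s+4\theta(1-\theta)k\big)$.
- Rejecting leads to $\mathrm{Bet}\big(-s,\ -(2\theta-1)s\big)$.

The return from the first state exceeds that from the second by $2\beta(1-\theta)(s-\theta k)$ under $P$, and by $-2\beta\theta(s+(1-\theta)k)$ under $\widehat P$. Multiply these by the respective entry probabilities and by the weights $\theta$ and $1-\theta$. The sum is

$$e\beta\theta(1-\theta)\nu(S)\Big[\Big(\frac1u+(1-\theta)s\Big)(s-\theta k)-\Big(\frac1u-\theta s\Big)\big(s+(1-\theta)k\big)\Big]=e\beta\theta(1-\theta)\nu(S)\Big(1-\frac ku\Big).$$

Let $\mu_0$ always reject, and let $\pi^*$ accept exactly when $k<u$.

Now take $\pi\in\Pi_m$, and fix the sign $s$ and the time $\tau\ge1$ of arrival in layer $0$. The law of the memory and action at time $\tau-1$ depends neither on the model nor on the entry state. After averaging out the irrelevant actions, $\pi$ therefore acts as an $m$-rule, the same one in both models. Its profit enters $L_\theta(\pi)-L_\theta(\mu_0)$ with weight

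$$e\beta\theta(1-\theta)\,\gamma^{\tau+n+1}(1-e\omega)^{\tau-1}.$$

The sum of these weights over $s$ and $\tau$ is $\theta(1-\theta)\kappa$. The same weights apply to $\pi^*$, whose profit is $p^*$. This proves (2).

The return $J_P$ attains its minimum and maximum over $\Pi$ on the connected set $\Pi_S$. We can therefore choose a stationary baseline with $M_B=J_P(\pi^*)$. Then $\pi^*$ is feasible, and every feasible $\pi\in\Pi_m$ satisfies

$$(1-\theta)\big(J_{\widehat P}(\pi^*)-J_{\widehat P}(\pi)\big)\ge L_\theta(\pi^*)-L_\theta(\pi)\ge\theta(1-\theta)\kappa(p^*-p_m).$$

Thus $\Delta_m\ge\theta\kappa(p^*-p_m)$. Let $\theta\to1$. ∎

A short corridor already shows that no fixed memory removes the second-order term.

**Proposition 6 (Small instances).** *If $\gamma\ge1/2$ and $e\le1-\gamma$, then $\Delta_m(\gamma,e)\ge G/(1152m^2)$, even over instances with $O(m)$ states.*

*Proof.* Take $n=2$, with a single state in the middle layer. The value is uniform on the numbers $u_j=\frac12+\frac j{4m}$ for $j\in[2m]$. The price is independent and uniform on the numbers $k_j=u_j-\frac1{8m}$.

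Profit is multilinear in the distributions that define a rule, so some optimal rule is deterministic. Its memory $z_1$ splits the values into at most $m$ classes. At least $m$ values $u_j$ are not the smallest in their class. At price $k_j$, the rule treats such a $u_j$ in the same way as a smaller value, and so errs on one of the two. This error has probability $1/(4m^2)$ and costs at least $1/(8m)$.

Hence $p^*-p_m\ge1/(32m^2)$. Since $\omega\le2$ and $e\le1/2$, Lemma 5 applies with $\kappa\ge G/36$. ∎

## 7 A Corridor That Exhausts Memory

In the corridor of this section, the state is a shrinking list of possible prices. The position of the value within the list performs a random walk. Accepting too high a price is very costly, so a rule must round this position down to one of $m$ levels at every step.

We first bound the accumulated rounding when the levels are fixed in advance. We then construct lists for which a rule cannot adapt its levels to the walk.

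### 7.1 Rounding a Random Walk

Let $q\ge1$ be an integer and let $D$ be a positive multiple of $4$. Let $\xi_1,\dots,\xi_D$ be independent with law $\mathrm{Bin}(2q,\frac12)-q$, and put $X_t=\xi_1+\dots+\xi_t$. With $\sigma=\sqrt{qD}$ we have $\operatorname{Var}X_D=\sigma^2/2$.

Given sets $R_1,\dots,R_D\subset\mathbb Z$ of size at most $m$, define the *rounded walk*

$$Y_0=0,\qquad Y_t=\max\{y\in R_t:\ y\le Y_{t-1}+\xi_t\},\tag{3}$$

where $\max\emptyset=-\infty$. The difference $X_t-Y_t$ is nonnegative and nondecreasing. The next bound is a discrete relative of Krylov's occupation estimates for controlled diffusions.

**Lemma 7.** *For deterministic sets $R_t$, any $\Lambda\ge D$ and any integer $1\le b\le D/4$,*

$$\Pr(X_D-Y_D\le\Lambda)\le\frac{\Lambda}{\sigma\sqrt D}\Big(\frac{10m}{\sqrt b}+4\sqrt b\Big).$$

*Proof.* Call the event $E$. Let $\ell_t=Y_{t-1}+\xi_t-Y_t$ if $X_t-Y_t\le\Lambda$, and $\ell_t=0$ otherwise. Each $\ell_t$ is a nonnegative integer determined by $\xi_1,\dots,\xi_t$, and $\sum_t\ell_t\le\Lambda$. The process $Z_t=X_t-\sum_{i\le t}\ell_i$ agrees with $Y_t$ on $E$.

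Let $F_t$ be the set of integers in $R_t+[0,4\Lambda/D]$, so that $|F_t|\le5m\Lambda/D$. At most $D/4$ steps have $\ell_t>4\Lambda/D$. On $E$, therefore, at least $D/2$ times $t>b$ satisfy $Z_{t-1}+\xi_t\in F_t$. It follows that

$$\Pr(E)\le\frac2D\sum_{t>b}\Pr(Z_{t-1}+\xi_t\in F_t).\tag{4}$$

Fix $t>b$ and let $f_j(y)=\Pr(y+X_j\in F_t)$. The law of $X_j$ is unimodal, and its largest atom is at most $(qj)^{-1/2}$. Its total variation distance from its unit shift equals that atom. Thus $f_j\le|F_t|(qj)^{-1/2}$, and $f_j$ is $(qj)^{-1/2}$-Lipschitz on $\mathbb Z$.

Since $Z_{t-j}=Z_{t-j-1}+\xi_{t-j}-\ell_{t-j}$, we obtain

$$\mathbb Ef_j(Z_{t-j})\le\mathbb Ef_{j+1}(Z_{t-j-1})+\frac{\mathbb E\ell_{t-j}}{\sqrt{qj}} .$$

Applying this for $j=1,\dots,b-1$ gives

$$\Pr(Z_{t-1}+\xi_t\in F_t)=\mathbb Ef_1(Z_{t-1})\le\frac{5m\Lambda}{D\sqrt{qb}}+\sum_{j=1}^{b-1}\frac{\mathbb E\ell_{t-j}}{\sqrt{qj}} .$$

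The sum of the right side over $t$ is at most $5m\Lambda/\sqrt{qb}+2\Lambda\sqrt{b/q}$. Substitute this into (4). ∎

For a bounded integer-valued threshold $T$, independent of the walk, define

$$\Gamma=\inf_{R_1,\dots,R_D}\Pr(Y_D<T\le X_D),$$

where the infimum is over deterministic sets of size at most $m$.

**Lemma 8.** *Given $m$ and $D$, one can choose $q$ and $T$ so that*

*(a) $\Gamma\ge1-57(m/D)^{1/3}$ if $m\le D/4$;*

*(b) $\Gamma\ge D/(1792m)$ if $m\ge D/4$.*

*Proof.* (a) Take $q=D$, so that $\sigma=D$. Put $a=(D/m)^{1/6}$, $w=\lceil a\sigma\rceil\le2a\sigma$ and $T=-w$. The event defining $\Gamma$ occurs if $|X_D|\le w$ and $X_D-Y_D>2w$. By Chebyshev's inequality, the first condition fails with probability at most $1/(2a^2)$. By Lemma 7 with $b=m$, the second fails with probability at most $56a\sqrt{m/D}$. The sum is at most $57(m/D)^{1/3}$.

(b) Take $q=(112m)^2D$, so that $\sigma=112mD\ge D^2$. Let $T$ be uniform on the integers in $[-2\sigma,\sigma]$. Lemma 7 with $b=D/4$ gives

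$$\Pr(X_D-Y_D\le D^2)\le\frac{D^2}{\sigma}\Big(\frac{20m}D+2\Big)\le\frac14 .$$

Also $\Pr(|X_D|>\sigma)\le1/2$. With probability at least $1/4$, therefore, the interval $(Y_D,X_D]$ contains at least $D^2$ of the at most $4\sigma$ possible thresholds. Hence $\Gamma\ge D^2/(16\sigma)$. ∎

### 7.2 Hiding the Walk

A rule sees the numbers in the current list and could try to infer the walk from them. To prevent this we use a result of Gravin, Sun and Tang.

**Lemma 9 (Indistinguishable order statistics [5, Lemma 2.4]).** *For every $n$ and $\eta>0$, there are an integer $N$ and a random strictly increasing sequence of $n$ elements of $[N]$ with the following property. For all $I,J\subset[n]$ of equal size, the laws of the subsequences indexed by $I$ and $J$ are within total variation $\eta$.*

The construction in [5] takes $N$ to be a tower of exponentials. It is applied there to online algorithms with unrestricted memory, so we need a further argument to use it against $m$-rules.

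Fix $D$, $q$ and $T$, with $|T|\le w$. For an integer $K$ to be chosen and $0\le t\le D$, let

$$W_t=\{j\in\mathbb Z:\ |j|\le w+(D-t)q\},\qquad\mathcal I_t=W_t\times[K]^{D-t}.$$

Order $\mathcal I_t$ lexicographically. A state in layer $t$ is a strictly increasing map $S:\mathcal I_t\to[N]$. Its entries $S(j,\cdot)$ form *cell* $j$. For $t<D$, this cell consists of the $K$ *blocks* $S(j,c,\cdot)$. The chain is defined as follows.

1. The list $S_0$ is drawn from Lemma 9, with length $|\mathcal I_0|$ and a parameter $\eta$ to be chosen.
2. Given $S_t$ with $t<D$, draw $\xi_{t+1}$ and independent uniform $c_j\in[K]$ for $j\in W_{t+1}$. Set $S_{t+1}(j,\cdot)=S_t(j-\xi_{t+1},c_j,\cdot)$.
3. Finally draw $T$ and set $S_{D+1}=S_D(T)\in[N]$.

Each step shifts the cell numbers and keeps one block of each retained cell. The final entry comes from cell $T-X_D$ of $S_0$.

**Lemma 10 (Independence).** *For every $\varepsilon>0$, one can choose $K$ and $\eta$ so that the following holds. For any maps $R_t$ from layer $t$ to subsets of $W_t$, the joint law of $\xi=(\xi_1,\dots,\xi_D)$ and $\mathbf R=(R_1(S_1),\dots,R_D(S_D))$ is within total variation $\varepsilon$ of the product of its marginals.*

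*Proof.* Put $\rho=\sqrt{2/K+2\eta}$. Fix $\mathbf r=(r_1,\dots,r_D)$ and let $\psi(x)=\Pr(\mathbf R=\mathbf r\mid\xi=x)$. We claim that raising one coordinate $x_{t+1}$ by one changes $\psi$ by at most $|W_0|\rho$.

The claim implies that $\psi$ oscillates by at most $2qD|W_0|\rho$. There are at most $2^{D|W_0|}$ possible values $\mathbf r$. Since $W_0$ does not depend on $K$ or $\eta$, the lemma follows by making $\rho$ small.

To prove the claim, define on layer $t+1$ the function

$$f(S')=\Pr\big(R_i(S_i)=r_i\text{ for all }i>t\ \big|\ S_{t+1}=S',\ \xi_i=x_i\text{ for all }i>t+1\big).$$

This is defined for every $S'$ by starting the chain there. Let $\mathbf j$ be a strictly increasing sequence of $|W_{t+1}|$ elements of $W_t$. Write $F_{\mathbf j}(S)$ for the mean of $f$ over lists formed by taking one independent uniform block from each of these cells of $S$. With the first $t$ increments fixed to $x_1,\dots,x_t$,

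$$\psi(x)=\mathbb E\big[\mathbf 1\{R_i(S_i)=r_i\text{ for }1\le i\le t\}\,F_{\mathbf j}(S_t)\big],\qquad\mathbf j=(j-x_{t+1})_{j\in W_{t+1}} .$$

Only $\mathbf j$ depends on $x_{t+1}$. Raising $x_{t+1}$ by one lowers every coordinate of $\mathbf j$ by one. If we lower them one at a time from the left, the sequence stays strictly increasing. It therefore suffices to show

$$\mathbb E|F_{\mathbf j}(S_t)-F_{\mathbf j'}(S_t)|\le\rho\tag{5}$$

when $\mathbf j$ and $\mathbf j'$ are strictly increasing and differ by one in a single coordinate.

Condition on the block choices in the first $t$ steps, and on those in the cells shared by $\mathbf j$ and $\mathbf j'$. These choices are independent of $S_0$. The two remaining cells contain $2K$ blocks, all lying in the same gap between the fixed blocks. Let $V_1,\dots,V_{2K}\in[0,1]$ be the values of $f$ obtained by inserting each of these blocks, listed in increasing order.

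For $a<a'$, consider the subsequence of $S_0$ made of the fixed blocks together with blocks $a$ and $a'$. Its index set is deterministic, and its length does not depend on the pair. The product $V_aV_{a'}$ is a $[0,1]$-valued function of this subsequence, and it is the *same* function for every pair. By Lemma 9, there is $\alpha\ge0$ with $\mathbb E V_aV_{a'}\in[\alpha,\alpha+\eta]$ for all $a\ne a'$. Hence

$$\mathbb E\Big(\frac1K\sum_{a\le K}V_a-\frac1K\sum_{a>K}V_a\Big)^2\le\frac{2K+2K(K-1)(\alpha+\eta)-2K^2\alpha}{K^2}\le\rho^2 .$$

Apply the Cauchy–Schwarz inequality and average over the conditioned choices to obtain (5). ∎

**Lemma 11 (Hard corridors).** *For all $m,D,q,T$ as above and every $\varepsilon>0$, there is a corridor of length $D+1$ with $p^*-p_m\ge\Gamma-2\varepsilon$.*

*Proof.* Use the chain above, with $K$ and $\eta$ from Lemma 10. Let $U$ be the largest entry in cell $0$ of $S_0$. Then $S_{D+1}\le U$ exactly when $T\le X_D$. For $\zeta>1$, set

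$$u=\zeta^{2(U-N)},\qquad k=\zeta^{2(S_{D+1}-N)-1}.$$

Thus $k/u\le1/\zeta$ when $T\le X_D$, and $k/u\ge\zeta$ otherwise. As $\zeta\to\infty$, we have $p^*\to\Pr(T\le X_D)$.

An optimal $m$-rule satisfies

$$0\le p_m\le\Pr(\text{accept})-\zeta\Pr(\text{accept},\,T>X_D).$$

Call a rule *cautious* if $\Pr(\text{accept},\,T>X_D)=0$. The chain does not depend on $\zeta$, and the $m$-rules form a compact set on which both probabilities are continuous. Every limit point of optimal rules as $\zeta\to\infty$ is therefore cautious. So $\limsup p_m$ is at most the largest acceptance probability of a cautious rule. It remains to show that every cautious rule has

$$\Pr(\text{accept})\le\Pr(T\le X_D)-\Gamma+\varepsilon.\tag{6}$$

For $t\le D$, let $y_t(S,z)$ be the largest $j$ such that the rule, started at $(S,z)$ in layer $t$, accepts some entry of cell $j$ of $S$ with positive probability. Set $y_t(S,z)=-\infty$ if it never accepts. Let $R_t(S)$ be the set of finite values of $y_t(S,\cdot)$, so that $|R_t(S)|\le m$.

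Write $y_t=y_t(S_t,z_t)$. The following facts hold almost surely.

- We have $y_0\le0$, because the rule is cautious.
- We have $y_{t+1}\le y_t+\xi_{t+1}$. Indeed, an entry that can be accepted from $(S_{t+1},z_{t+1})$ can also be accepted from $(S_t,z_t)$, and cell $j$ of $S_{t+1}$ lies in cell $j-\xi_{t+1}$ of $S_t$.
- Acceptance implies $T\le y_D$.

By induction $y_t\le Y_t$, where $Y$ is the rounded walk (3) for the random sets $R_t(S_t)$. Hence

$$\Pr(\text{accept})\le\Pr(T\le Y_D)=\Pr(T\le X_D)-\Pr(Y_D<T\le X_D).$$

The threshold $T$ is independent of $(\xi,\mathbf R)$. If $\mathbf R$ were independent of $\xi$, the last probability would be at least $\Gamma$. By Lemma 10 it is at least $\Gamma-\varepsilon$. This proves (6), and the lemma follows by taking $\zeta$ large. ∎

## 8 Performance

We can now match the upper bound of Theorem 4.

**Theorem 12 (Price of limited memory).** *There is an absolute constant $c>0$ such that, for all $\gamma\in[1/2,1)$ and $m\ge1$,*

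$$c\min\Big\{1,\frac Hm\Big\}\le\liminf_{e\to0}\frac{\Delta_m(\gamma,e)}{G}\le\sup_{0<e\le2}\frac{\Delta_m(\gamma,e)}{G}\le\min\Big\{1,\frac{3H}m\Big\}.$$

*Moreover,*

$$\liminf_{e\to0}\frac{\Delta_m(\gamma,e)}{G}\ge1-67\Big(\frac mH\Big)^{1/4}.$$

*Proof.* The upper bound is Theorem 4. For a fixed corridor of length $D+1$, Lemma 5 has $\kappa/G\to\gamma^{D+2}$ as $e\to0$. Together with Lemma 11, this gives

$$\liminf_{e\to0}\Delta_m/G\ge\gamma^{D+2}\,\Gamma$$

for every choice of $D$, $q$ and $T$.

For the first lower bound, take $D=4\lceil H\rceil$. Since $H\ge2$, we have $D+2\le7H$ and $\gamma^H\ge1/4$. If $m\ge\lceil H\rceil$, Lemma 8(b) gives the lower bound $4^{-7}H/(448m)$. For smaller $m$, use $\Delta_m\ge\Delta_{\lceil H\rceil}$.

For the second lower bound we may assume $m\le H$. Take $D=4\lceil m^{1/4}H^{3/4}\rceil\ge4m$. Lemma 8(a) gives $\Gamma\ge1-57(m/H)^{1/4}$. Also

$$1-\gamma^{D+2}\le(D+2)/H\le10(m/H)^{1/4}.$$

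The claim follows from $\gamma^{D+2}\Gamma\ge\Gamma-(1-\gamma^{D+2})$. ∎

In particular, the constant $2$ in $G=2\gamma^2e^2H^3$ is the best possible absolute constant in Theorem 2. It remains so if stationary policies are replaced by time-dependent policies with $o(H)$ memory states.

Finally, we turn to an ambiguous real model. Memory can now earn a small safety margin in all candidates at once, and that margin can be exchanged for a much larger simulated gain.

**Theorem 13 (Ambiguous real model).** *For every $\gamma\in(0,1)$, $0<e\le1-\gamma$ and $m\ge1$,*

$$\Delta_m^{\mathrm{amb}}(\gamma,e)=2\beta .$$

*The supremum is unchanged if $\mathcal P$ is required to have two elements.*

*Proof.* *Upper bound.* Let $\hat\mu\in\Pi_S$ be optimal for $\widehat P$. If $J_{\widehat P}(\hat\mu)\ge M_B+\beta$, then $\hat\mu$ is feasible by Lemma 1(a), and there is no loss. Otherwise the baseline loses at most $2\beta$, because $J_{\widehat P}(\mu_B)\ge M_B-\beta$.

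*A source of safety margin.* Fix $\varepsilon\in(0,1/2)$. Lemmas 8(a) and 11, with $D$ large, give a corridor with $p^*-p_m\ge1-\varepsilon$. Since $p^*\le1$, this implies $p_m\le\varepsilon p^*$. Apply the construction of Lemma 5 with $\theta=1/2$ and a small error $e'\le e$. Call its two kernels $Q^1$ and $Q^2$.

Reversing the signs $s$ and $d$ in the corridor and betting states exchanges these kernels. It preserves the rewards and the policies $\mu_0$ and $\pi^*$. Each of the two policies therefore has the same return under both kernels, say $v_0$ and $v_0+A$. By (2), $A>0$, and we take $e'$ small enough that $A\le1$. Also by (2), every policy in $\Pi_m$ has average return at most $v_0+\varepsilon A$ over the two kernels.

*The instance.* Start at $o$ with probability $\varepsilon$, and otherwise at a new state $o'$. On the states constructed so far, let $P_1=\widehat P=Q^1$ and $P_2=Q^2$. Take $\mathcal P=\{P_1,P_2\}$.

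At $o'$, every action stays with probability $1-e/2$ in all three kernels, and otherwise exits to an absorbing state. The expected discounted time spent at $o'$ is $h=1/(1-\gamma+\gamma e/2)\ge1$. Put

$$\chi=\frac{\varepsilon A}{(1-\varepsilon)h}\le1 .$$

The two actions at $o'$ are as follows.

| Action | Reward at $o'$ | Absorbing reward in $P_1,P_2$ | Absorbing reward in $\widehat P$ |
|---|---|---|---|
| keep | $-\gamma eH/2$ | $+1$ | $-1$ |
| switch | $\gamma eH/2-\chi$ | $-1$ | $+1$ |

All rewards lie in $[-1,1]$, and both candidates are within $e$ of $\widehat P$.

Suppose a policy spends the fraction $\alpha$ of its discounted time at $o'$ on switching. This fraction is the same in all three kernels. The return from $o'$ is $-\alpha\chi h$ in both candidates, and $(2\alpha-1)\beta-\alpha\chi h$ in the simulator. Consequently,

$$J_{\widehat P}=J_{P_1}+(1-\varepsilon)(2\alpha-1)\beta.\tag{7}$$

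*The loss.* Let the baseline always reject and always keep. Its return is $M_B=\varepsilon v_0$ in both candidates. The policy that follows $\pi^*$ and always switches has return $\varepsilon(v_0+A)-(1-\varepsilon)\chi h=M_B$ in both candidates. It is feasible, and by (7) its simulated return is $M_B+(1-\varepsilon)\beta$.

A feasible $\pi\in\Pi_m$ satisfies

$$M_B\le\tfrac12\big(J_{P_1}(\pi)+J_{P_2}(\pi)\big)\le M_B+\varepsilon^2A-\alpha\varepsilon A .$$

Hence $\alpha\le\varepsilon$. Since $J_{P_2}(\pi)\ge M_B$, we also have $J_{P_1}(\pi)\le M_B+2\varepsilon^2$. By (7), the loss is at least $2(1-\varepsilon)^2\beta-2\varepsilon^2$. Let $\varepsilon\to0$. ∎

For general candidate sets, then, no method that returns exactly safe policies of bounded memory has a better worst-case loss than choosing between the simulator's optimal policy and the baseline. This holds even though the competing policy has the same information about the real model. By Theorem 3, relaxing the guarantee by $2G$ lowers the loss from $2\beta$ to at most $2G$.

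## 9 Conclusions

We have measured how far the reduction to stationary policies in [3] can be recovered for the original problem. For a single real model it holds up to a loss of $2\gamma^2e^2/(1-\gamma)^3$, and the constant is sharp. In the small-error limit, improving this worst-case loss by a constant factor requires a number of memory states proportional to the horizon, and that many suffice. With two candidate real models and an exact guarantee, the worst-case loss is of first order for every fixed memory size.

Several questions remain open: 1) whether the lower bounds of Theorem 12 hold on instances of moderate size, 2) what the trade-off is when $e$ stays fixed as $m$ grows, and 3) whether Theorem 13 persists when $\mathcal P$ consists of all kernels in the error ball that reproduce $M_B$.
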